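# The Error Exponent of Bayesian Estimation for a Single Latent Variable in Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models, such as mixtures and Bayesian networks, are used to estimate latent variables, and their parameter spaces usually contain singularities. The Bayes error for the joint probability of all latent variables is known in both the regular and the singular case. For a single latent variable, a general formula has been available only in the regular case. We determine the polynomial order of this error for real analytic models on a finite or compact sample space, with no restriction on the singularities. The average Kullback–Leibler error is $n^{-\theta+o(1)}$, where $\theta$ is the value of a variational problem built from directional versions of the learning coefficient. The error on a typical dataset has its own exponent $\theta_0$, which is rational when finite, and $\theta_0/2\le\theta\le\theta_0$. The two can differ, because rare datasets move the posterior to another part of the true parameter set. In a latent class model with three binary items and a uniform prior, $\theta$ takes every real value in $(2/3,1]$ as the true distribution varies, while the learning coefficients stay fixed and the joint error is $O(1/n)$. The method also gives the order of every moment of the posterior mean of an analytic function of the parameter.

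## 1 Introduction

A hierarchical model describes an observable variable $x$ together with a latent variable $y$. In cluster analysis, for example, $x$ is a data point and $y$ is its label. One may estimate the joint probability of all labels in the dataset (Type I), the probability of one of these labels (Type II), or the probability of the label of a new point (Type III). The last two are the membership probabilities that a cluster analysis usually reports.

A model is regular when its parameter is identifiable and its Fisher information matrix is positive definite. Otherwise it is singular. For observable variables, the singular case is well understood. The prediction error is asymptotically $\lambda_X/n$, where the rational number $-\lambda_X$ is the largest pole of a zeta function (Watanabe, 2009).

Yamazaki (2014a) began the corresponding theory for latent variables. In the singular case, the Type I error is again described by poles of zeta functions (Yamazaki, 2015, 2016). Yamazaki (2014b) derived the errors of Types II and III in the regular case, where they have order $1/n$. That paper points out that the singular case is unknown.

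Several other results are close to this problem. Rousseau and Mengersen (2011) describe the posterior weights of redundant mixture components. Jin (2026) proves that the posterior concentrates, almost surely and at some polynomial rate, on the parameters with the smallest local learning coefficient. Plummer (2026) and Kariya (2027) study posterior fluctuations and responses in singular models. These results do not give the single-variable error, for two reasons.

First, the error is governed by the posterior mean of a signed function. Contributions from different true parameters can cancel, so the concentration rate of the posterior is not sufficient. Second, the average error need not come from typical datasets. A fluctuation of $\sqrt{\ln n}$ standard deviations has polynomially small probability, and it can move the posterior to parameters that explain $x$ equally well but assign different labels.

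The present paper treats both effects. We attach a learning coefficient to each direction from which the model approaches the true distribution, and we express the error exponent in terms of these coefficients. The main technical step is a lower bound for signed integrals on the rare datasets. One consequence is that the exponent can be irrational and is not determined by the usual learning coefficients.

We use the standard form of the likelihood and the fluctuation function of Watanabe (2009). Expanding Laplace integrals by resolution of singularities is classical (Atiyah, 1970; Arnold et al., 1988). We also recall an announcement by Gerraty and Murfet of expansions of posterior expectations, which we could not consult, and we claim no novelty for the expansion in Lemma 7(a). Normalized directions and tangent cones are familiar from likelihood-ratio testing (Dacunha-Castelle and Gassiat, 1997; Drton, 2009). The role of $\sqrt{\ln n}$ deviations in Bayes risks goes back to Rubin and Sethuraman (1965).

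Section 2 defines the model and the errors, and Section 3 reviews the known expansions. Section 4 states and proves the main results, which are discussed in Section 5. Two analytic lemmas are proved in the Appendix.

## 2 Estimations of Latent Variables

### 2.1 Formulation of an Analytic Hierarchical Model

Let $x\in\mathcal X$, where $\mathcal X$ is a finite set or a compact subset of $\mathbb R^M$, and let $y\in\{1,\dots,K\}$. The model is $p(x,y|w)$ with $w\in W\subset\mathbb R^d$, and the prior is $\varphi(w)$. The data are i.i.d. from $q(x,y)$, and only $X^n=\{x_1,\dots,x_n\}$ is observed. We assume the following conditions.

**(A1)** The distribution $q(x)$ has support $\mathcal X$. On a connected open set $\Omega\supset W$, the map $w\mapsto p(x,y|w)/q(x)$ is real analytic with values in the Banach space $\mathcal F$ of continuous functions of $(x,y)$. The marginal $p(x|w)$ is not constant in $w$.

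**(A2)** The set $W=\{w\in\Omega:\pi_i(w)\ge0\text{ for all }i\}$ is compact, where the $\pi_i$ are finitely many nonzero analytic functions. The prior is a probability density $\varphi=\varphi_0\prod_i\pi_i^{\gamma_i}$ on $W$, with $\varphi_0$ smooth and positive on $\Omega$ and $\gamma_i$ rational.

**(A3)** We have $q(x,y)=p(x,y|w^*)$ for some $w^*$ in the support of the prior. The nonzero values of $q(y|x)$ are bounded away from zero.

These conditions hold for every discrete Bayesian network with hidden nodes and Dirichlet priors with rational hyperparameters, at every true parameter with $q(x)>0$ for all $x$. They allow redundant labels, boundary points and ordering constraints on the labels.

Put
$$\rho_w(x)=\frac{p(x|w)}{q(x)},\qquad H_X(w)=-\int q(x)\ln\rho_w(x)\,dx,\qquad W_X=\{w\in W:H_X(w)=0\}.$$
We write $L=\ln n$ and $b_+=\max(b,0)$. The norm $\|\cdot\|_r$ is the $L^r$ norm with respect to $q(x)dx$ and, where $y$ occurs, counting measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

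### 2.2 The Estimations and Their Error Functions

The posterior is $p(w|X^n)\propto\varphi(w)\prod_i\rho_w(x_i)$. The Type I estimate and its error are
$$p(Y^n|X^n)=\int\prod_ip(y_i|x_i,w)\,p(w|X^n)\,dw,\qquad D_{\rm I}(n)=\frac1nE\Big[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\Big].$$

We call a bounded measurable function $f(x,y|w)$ an *analytic target* if $w\mapsto f(\cdot|w)\in\mathcal F$ is analytic near $W_X$. Its two posterior means are
$$\hat f_{\rm II}(x,y)=\int f(x,y|w)\,p(w|x_1,\dots,x_{n-1},x)\,dw,\qquad \hat f_{\rm III}(x,y)=\int f(x,y|w)\,p(w|X^n)\,dw .$$
We omit the subscript in statements that hold for both types. The targets needed for latent variables are
$$h(x,y|w)=p(y|x,w)-q(y|x),\qquad h^0(x,y|w)=h(x,y|w)\,\mathbf 1\{q(y|x)=0\}.$$
The second is the probability assigned to impossible labels.

The Bayes estimate of a single label is $q(y|x)+\hat h(x,y)$. Its error on a given dataset and its average error are
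$$\widehat D(n)=\int\sum_yq(x,y)\ln\frac{q(y|x)}{q(y|x)+\hat h(x,y)}\,dx,\qquad D(n)=E[\widehat D(n)].$$
By exchangeability of the data, $D_{\rm II}$ and $D_{\rm III}$ are the error functions of Yamazaki (2014b).

## 3 Previous Results on Asymptotic Error Functions

Let $-\lambda_X$ be the largest pole of $\int H_X(w)^z\varphi(w)dw$, integrated near $W_X$, and let $m_X$ be its order. Define $\lambda_{XY}$ and $m_{XY}$ in the same way from the divergence between $q(x,y)$ and $p(x,y|w)$. Let $I_X$ and $I_{XY}$ be the Fisher information matrices of $p(x|w)$ and $p(x,y|w)$ at $w^*$.

**Theorem 1 (Yamazaki, 2014a, 2014b, 2016).** *Under the conditions of those papers, with label switching excluded in the regular case, the Bayes errors have the following leading terms.*

| | Type I | Types II and III |
|---|---|---|
| Regular | $\ln\det(I_{XY}I_X^{-1})/(2n)$ | $\mathrm{Tr}[(I_{XY}-I_X)I_X^{-1}]/(2n)$ |
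| Singular | $\{(\lambda_{XY}-\lambda_X)\ln n-(m_{XY}-m_X)\ln\ln n\}/n$ | unknown |

The singular Type I entry is a difference of two free energies divided by $n$, so an $O(1)$ remainder in each free energy is harmless. For a single variable there is no division by $n$, and this remainder would hide the whole error.

## 4 Main Results

### 4.1 Asymptotic Errors of Types II and III in the Singular Case

For $w$ near $W_X$ with $H_X(w)>0$, define the distance and the direction of $w$ by
$$t(w)=\sqrt{2H_X(w)},\qquad v_w=\frac{\ln\rho_w+H_X(w)}{t(w)}\in L^2(q).$$
Write $\eta(v)=\int\eta(x)v(x)q(x)dx$. A *test function* is a function $\psi(v)=F(\eta_1(v),\dots,\eta_k(v))$, with $F$ smooth and $\eta_1,\dots,\eta_k$ continuous on $\mathcal X$. Neighborhoods in $L^2(q)$ refer to the topology generated by these functions. For finite $\mathcal X$, these are the ordinary smooth functions and neighborhoods.

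Let $\chi$ be a smooth cutoff that equals one near $W_X$ and vanishes outside a small neighborhood of it. For an analytic target $f$, define
$$\zeta_f(z;\psi)=\int t(w)^{2z}\,\psi(v_w)\,f(\cdot|w)\,\chi(w)\varphi(w)\,dw\in\mathcal F .$$
Section 4.2 shows that this function is meromorphic, with poles of order at most $d$ in $-\Lambda$, where $\Lambda$ is a locally finite set of positive rationals. Changing $\chi$ adds an entire function.

**Definition 2.** The *directional learning coefficient* $\lambda_f(v)$ is the smallest $\kappa$ with the following property: every neighborhood of $v$ contains the support of a test function $\psi$ for which $\zeta_f(z;\psi)$ has a pole at $-\kappa$. If there is no such $\kappa$, then $\lambda_f(v)=\infty$. Put $\lambda_f=\min_v\lambda_f(v)$. When this is finite, let $m_f$ be the largest order of a pole at $-\lambda_f$, over all $\psi$.

For the constant target $f=1$, positivity gives $\lambda_1=\lambda_X$ and $m_1=m_X$. For $\eta\in L^2(q)$ and $s>0$, define
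$$\Phi_f(\eta)=\inf_v\Big\{\lambda_f(v)-\frac12\eta(v)_+^2\Big\},\qquad \Delta_f=\Phi_f-\Phi_1,$$
$$\theta_f(s)=\inf_{\eta\in L^2(q)}\Big\{\frac12\|\eta\|_2^2+s\,\Delta_f(\eta)\Big\}.\tag{1}$$
An infinite exponent will mean decay faster than every power of $n$.

The first result concerns arbitrary posterior means.

**Theorem 3.** *Assume (A1)–(A3), and let $f$ be an analytic target.*

*(i) If $\lambda_f<\infty$, then $n^{\lambda_f-\lambda_X}(\ln n)^{m_X-m_f}\hat f$ converges in law in $\mathcal F$ to an almost surely nonzero limit. The limit is the same for both types, and the convergence is joint for finitely many targets.*

*(ii) For every $s>0$ and $1\le r\le\infty$,*
$$E\big[\|\hat f\|_r^s\big]=n^{-\theta_f(s)+o(1)}.$$

From this we obtain the order of the unknown entry in Theorem 1.

**Theorem 4.** *Under (A1)–(A3),*
$$D_{\rm II}(n)=n^{-\theta+o(1)},\qquad D_{\rm III}(n)=n^{-\theta+o(1)},\qquad \theta=\min\{\theta_h(2),\ \lambda_{h^0}-\lambda_X\}.$$

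**Theorem 5.** *Assume (A1)–(A3), and let $\theta_0=\min\{2(\lambda_h-\lambda_X),\ \lambda_{h^0}-\lambda_X\}$. Then $\theta_0/2\le\theta\le\theta_0$. If $0<\theta_0<\infty$, there is an integer $k$ such that $n^{\theta_0}(\ln n)^{-k}\widehat D(n)$ converges in law to an almost surely positive and finite random variable. The integer and the limit are the same for Types II and III.*

The exponents $\theta$ and $\theta_0$ already differ in a small latent class model. Let $x=(x_1,x_2,x_3)\in\{-1,1\}^3$, where the subscripts now index items, and let
$$p(x,1|w)=a\prod_{i=1}^3\frac{1+m_ix_i}2,\qquad p(x,2|w)=(1-a)\prod_{i=1}^3\frac{1+m_i'x_i}2,\qquad m_2=(1-c)m_1+c\,m_3.\tag{2}$$
Thus, in the first class, the mean of the second item lies between the other two means. The prior is uniform on $(a,c,m_1,m_3,m')\in[0,1]^2\times[-1,1]^5$. The true parameter has $a=1/2$, $m=0$ and $m'=b$, where $0<b_1<b_2<b_3<1$.

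For $\{i,j,k\}=\{1,2,3\}$, put
$$V_{ii}=2b_i^2(1+b_j^2b_k^2),\qquad V_{ij}=b_ib_j\Big\{1+b_k^2+\prod_{l=1}^3(1-b_l^2)\Big\},$$
$$\varrho(b)=\frac{V_{22}-V_{12}-V_{23}+V_{13}}{\sqrt{(V_{11}+V_{22}-2V_{12})(V_{22}+V_{33}-2V_{23})}}.$$

**Theorem 6.** *In the model (2), for every such $b$, we have $\lambda_X=\lambda_{XY}=3$, $D_{\rm I}(n)=O(1/n)$ and $\theta_0=1$. However,*
$$\theta=\frac1{1+\varrho(b)_+},$$
*and this takes every value in $(2/3,1]$ as $b$ varies.*

For example, $b=(0.3,0.4,0.5)$ gives $\varrho=35739/\sqrt{76808\cdot169080}$ and the irrational exponent $\theta=0.761\ldots$.

### 4.2 Expansion of the Weighted Marginal Likelihood

**Standard form.** Apply resolution of singularities (Hironaka, 1964) to $H_X\prod_i\pi_i$ near $W_X$, as in Watanabe (2009). This gives finitely many analytic charts $g_\alpha:U_\alpha=[0,r_\alpha]^d\to W$, each injective off a null set. In each chart, $t(g_\alpha(u))=u^{k_\alpha}$ with $k_\alpha\ne0$. The prior pulls back to a positive smooth multiple of $u^{e_\alpha}du$, where the entries of $e_\alpha$ are rational and exceed $-1$. A partition of unity gives
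$$\int F\chi\varphi\,dw=\sum_\alpha\int_{U_\alpha}F(g_\alpha(u))\,u^{e_\alpha}\omega_\alpha(u)\,du,$$
where $\omega_\alpha\ge0$ is smooth and vanishes near the faces $u_i=r_\alpha$.

The function $\ell_w=\ln\rho_w+H_X(w)$ has mean zero and satisfies $H_X(w)=\ln\int e^{\ell_w}q\,dx$. Hence
$$t(w)^2=\|\ell_w\|_2^2\,\{1+O(\|\ell_w\|_\infty)\}.$$
The power series of $\ell_{g_\alpha(u)}$ is therefore divisible by $u^{k_\alpha}$. Thus $a_\alpha(u)=v_{g_\alpha(u)}$ is analytic with values in $C(\mathcal X)$, and $\|a_\alpha(u)\|_2=1$ when $u^{k_\alpha}=0$. We take the charts so small that $a_\alpha$ is holomorphic near the closed polydisc $U_\alpha^{\mathbb C}$ of radius $2r_\alpha$. The set $A=\bigcup_\alpha a_\alpha(U_\alpha)$ is compact, so our topology agrees with the norm topology on $A$.

**The space of fluctuations.** For a signed measure $\nu$ on $\mathcal X$, put $\nu(v)=\int v\,d\nu$ and
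$$\|\nu\|^2=\sum_\alpha\int_{U_\alpha^{\mathbb C}}|\nu(a_\alpha(u))|^2\,d\mathrm{vol}(u).$$
Let $\mathcal B$ be the real Hilbert space obtained by factoring out null elements and completing. Cauchy's estimates give $\|\nu\circ a_\alpha\|_{C^k(U_\alpha)}\le C_k\|\nu\|$ for every $k$. Each $\nu\in\mathcal B$ is thus a continuous function on $A$, and the unit ball is equicontinuous on $A$ by the Arzelà–Ascoli theorem.

We identify $\eta\in L^2(q)$ with the measure $\eta q$. Continuous functions $\eta$ are dense in $\mathcal B$, since $q$ has full support and the point mass $\delta_x\in\mathcal B$ depends continuously on $x$.

The vectors $\delta_{x_i}\in\mathcal B$ are i.i.d., bounded and centered. With $\nu_n=n^{-1/2}\sum_i\delta_{x_i}$, we have
$$\prod_{i=1}^n\rho_w(x_i)=\exp\{-nt(w)^2/2+\sqrt n\,t(w)\,\nu_n(v_w)\}.\tag{3}$$
We use four standard facts.

- **(P1)** $P(\|\nu_n\|>u)\le2e^{-cu^2}$ for $u>0$ (Pinelis, 1994).
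- **(P2)** By the central limit theorem in Hilbert space, $\nu_n$ converges in law to a centered Gaussian vector $\xi$. Its Cameron–Martin space is the image of $L^2(q)$, so its support is all of $\mathcal B$.
- **(P3)** The sequence $\nu_n/\sqrt L$ satisfies the large deviation principle with speed $L$ and good rate function $\nu\mapsto\inf\{\|\eta\|_2^2/2:\eta=\nu\text{ in }\mathcal B\}$ (de Acosta, 1992; Ledoux, 1992).
- **(P4)** Outside an event of probability $O(e^{-cn})$, we have $\prod_i\rho_w(x_i)\le e^{-cn}$ for all $w\in W$ with $\chi(w)<1$, even if $x_n$ is replaced by an arbitrary point.

For (P4), use $\ln\rho\le2(\sqrt\rho-1)$. On the stated set, $\int\sqrt{\rho_w}\,q\,dx\le1-c$. It remains to apply Hoeffding's inequality to a finite net of the compact family $\{\sqrt{\rho_w}\}\subset C(\mathcal X)$.

**Laurent coefficients.** Integrating by parts $J$ times in each variable gives
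$$\zeta_f(z;\psi)=\sum_\alpha\prod_{i=1}^d\prod_{l=1}^J\frac{-1}{2k_{\alpha i}z+e_{\alpha i}+l}\int_{U_\alpha}u^{2k_\alpha z+e_\alpha+J\mathbf 1}\,\partial_1^J\cdots\partial_d^J\big[\psi(a_\alpha)f(g_\alpha)\omega_\alpha\big]du.\tag{4}$$
This proves the meromorphic continuation claimed above.

Let $T_{\kappa,j}(\psi)\in\mathcal F$ be the coefficient of $(z+\kappa)^{-j}$, for $1\le j\le d$. By (4), it is bounded by $C\max_\alpha\|\psi\circ a_\alpha\|_{C^k}$ for some $k$. It therefore extends by continuity to test functions formed from elements of $\mathcal B$.

Let $\Sigma_{\kappa,j}$ be the support of $T_{\kappa,j}$, defined as for distributions. It is a compact subset of $A\cap\{\|v\|_2=1\}$. A finite partition of unity on $A$ shows that $T_{\kappa,j}(\psi)=0$ whenever $\psi$ vanishes near $\Sigma_{\kappa,j}$. Omitting all indices with empty support, put
$$\sigma_{\kappa,j}(\nu)=\max_{v\in\Sigma_{\kappa,j}}\nu(v),\qquad \sigma_\kappa=\max_j\sigma_{\kappa,j}.$$
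Then $\Phi_f$ extends to $\mathcal B$ as
$$\Phi_f(\nu)=\min_\kappa\{\kappa-\sigma_\kappa(\nu)_+^2/2\}.\tag{5}$$
If $\lambda_f<\infty$, only finitely many $\kappa$ matter on a bounded set, and $\Phi_f$ is Lipschitz there. Also $\Phi_f\le\Phi_f(0)=\lambda_f$.

Define
$$N_f(\nu)=\int f\,e^{-nt^2/2+\sqrt n\,t\,\nu(v_w)}\chi\varphi\,dw,\qquad S_\kappa(\beta)=2\int_0^\infty\tau^{2\kappa-1}e^{-\tau^2/2+\beta\tau}d\tau,$$
$$P_\kappa(\nu)=\sum_{l=0}^{d-1}L^lc_{\kappa,l}(\nu),\qquad c_{\kappa,l}(\nu)=\sum_{j>l}\frac{T_{\kappa,j}\big((-\partial_\kappa)^{j-1-l}S_\kappa\circ\nu\big)}{l!\,(j-1-l)!}.$$

**Lemma 7.** *(a) For every positive $\kappa_1\notin\Lambda$,*
$$N_f(\nu)=\sum_{\kappa<\kappa_1}n^{-\kappa}P_\kappa(\nu)+O\big(n^{-\kappa_1}e^{C_0\|\nu\|^2}\big),$$
*where $C_0$ does not depend on $\kappa_1$.*

*(b) Let $S$ be $S_\kappa$ or any fixed derivative of it in $\kappa$ and $\beta$. For $\nu,\mu\in\mathcal B$ with $\|\mu\|\le1$, and complex $R$ with $|\arg R|\le\pi/4$,*
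$$\|T_{\kappa,j}(S\circ(R\nu+\mu))\|_\infty\le C\exp\{\sigma_{\kappa,j}(\nu)_+^2\,\mathrm{Re}(R^2)/2+C|R|\,\|\nu\|\}.$$

*(c) For every $B$, uniformly on $\|\nu\|\le B\sqrt L$,*
$$\|N_f(\nu)\|_\infty+\|\nabla N_f(\nu)\|_{\mathcal B\to\mathcal F}\le n^{-\Phi_f(\nu/\sqrt L)+o(1)},\qquad N_1(\nu)=n^{-\Phi_1(\nu/\sqrt L)+o(1)}.$$

A signed integral can vanish, so no pointwise lower bound holds for general $f$. The next lemma replaces such a bound.

**Lemma 8.** *There is a dense set $\mathcal G\subset C(\mathcal X)$, invariant under positive scaling and the addition of constants, with the following property. Let $\eta\in\mathcal G$, let $\kappa$ satisfy $\sigma=\sigma_\kappa(\eta)>0$, and let $\delta,\varepsilon>0$. Then there is $r_0\in(0,1)$ such that, for all large $n$ and all $\|\mu\|\le r_0$,*
$$\max_{L\le z\le(1+\delta)L}e^{-\sigma^2z/2}\,\|P_\kappa(\sqrt z\,\eta+\mu)\|_1\ge n^{-\varepsilon}.$$

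Both lemmas are proved in the Appendix.

### 4.3 Proof of Theorem 3

Let $E_B$ be the event on which $\|\nu_n\|\le B\sqrt L$ and (P4) holds. By (P1), its complement has probability $O(n^{-cB^2})$.

On $E_B$, Lemma 7(c) gives $N_1(\nu_n)\ge n^{-\lambda_X-o(1)}$. By (3) and (P4),
$$\hat f_{\rm III}=N_f(\nu_n)/N_1(\nu_n)+O(e^{-cn}).$$
The same formula holds for $\hat f_{\rm II}(x,y)$ with $\nu_n$ replaced by $\nu_n+n^{-1/2}(\delta_x-\delta_{x_n})$.

If $\lambda_f=\infty$, every $P_\kappa$ vanishes. Then (ii) follows from Lemma 7(a) and the boundedness of $f$, by taking first $B$ and then $\kappa_1$ large. We therefore assume $\lambda_f<\infty$. The gradient bounds in Lemma 7(c) show that, on $E_B$ and for both types,
$$\Big\|\hat f-\frac{N_f(\nu_n)}{N_1(\nu_n)}\Big\|_\infty\le n^{-\Delta_f(\nu_n/\sqrt L)-1/2+o(1)}.\tag{6}$$

**The limit law.** By Lemma 7(a), uniformly on bounded sets,
$$n^{\lambda_f}L^{1-m_f}N_f(\nu)\to c_f(\nu):=\frac{T_{\lambda_f,m_f}(S_{\lambda_f}\circ\nu)}{(m_f-1)!}.$$
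For $f=1$, the functional in this formula is nonzero and positive, because it is the limit of $(z+\lambda_X)^{m_X}\zeta_1(z;\cdot)$ as $z\downarrow-\lambda_X$. Thus $c_1>0$ everywhere. By (P2) and (6), the convergence in (i) holds jointly, with limit $c_f(\xi)/c_1(\xi)$.

Suppose that $c_f(\xi)=0$ with positive probability. Take a countable set of continuous functions $e$, nonzero and dense in $\mathcal B$. For each $e$ we can write $\xi=\xi'+Ze$, where $Z$ is a nondegenerate normal variable independent of $\xi'$. The restriction of $c_f$ to a line is entire, so it vanishes identically or has countably many zeros. Hence, almost surely on the event $c_f(\xi)=0$, we have $c_f(\xi+e)=0$ for every $e$. Continuity gives $c_f\equiv0$.

Now differentiate $c_f(R\eta)=0$ at $R=0$. Every derivative of $S_{\lambda_f}$ at zero is positive, so $T_{\lambda_f,m_f}$ vanishes on all powers $\eta(v)^k$. By polarization and polynomial approximation, it vanishes on all test functions. This contradicts the definition of $m_f$ and proves (i).

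**The upper bound in (ii).** On $E_B$, we have $\|\hat f\|_\infty^s\le n^{-s\Delta_f(\nu_n/\sqrt L)+o(1)}$. The function $\Delta_f$ is bounded and continuous on the closed ball of radius $B$. Varadhan's lemma and (P3) give
$$E\|\hat f\|_\infty^s\le n^{-\theta_f(s)+o(1)}+O(n^{-cB^2}).$$
Taking $B$ large proves the upper bound.

**The lower bound in (ii).** Let $I(\eta)$ be the expression minimized in (1). It is continuous on $L^2(q)$, and it does not increase when $\eta$ is centered. It suffices to prove
$$E\|\hat f\|_1^s\ge n^{-I(\eta)-o(1)}\tag{7}$$
for centered $\eta\in\mathcal G$. Under scaling of $\eta$, the terms in (5) are distinct affine functions of the squared scale. After an arbitrarily small rescaling, we may therefore assume that a unique $\kappa$ attains the minimum. Put $\sigma=\sigma_\kappa(\eta)$.

If $\sigma\le0$, then $\Phi_f(\eta)\ge\lambda_f$ and $I(\eta)\ge s(\lambda_f-\lambda_X)$. In this case (7) follows from (i).

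Let $\sigma>0$. Take $\delta>0$ so small that $\kappa$ remains the unique minimizer for $R\eta/\sqrt L$, with a gap $\gamma>0$, whenever $L\le R^2\le(1+\delta)L$ and $R>0$. Fix $0<\varepsilon<\min(\gamma,1/20)$, and put
$$M(R)=n^{-\kappa}e^{\sigma^2R^2/2}=n^{-\Phi_f(R\eta/\sqrt L)}.$$
By Lemmas 7(a), 7(b) and 8, for each $\|\mu\|\le r_0$ there is an $R$ in this range with
$$\|N_f(R\eta+\mu)\|_1\ge n^{-\varepsilon}M(R)/2.$$
Within unit distance of this point, the gradient of $N_f$ is at most $n^{o(1)}M(R)$. We can therefore move $R$ to a fixed grid of mesh $n^{-2ε}$, and the whole ball of radius $n^{-2\varepsilon}$ about $R\eta+\mu$ still lies in
$$\mathcal E_R=\{\nu:\ \|\nu-R\eta\|\le2,\ \|N_f(\nu)\|_1\ge n^{-\varepsilon}M(R)/4\}.$$
The grid has at most $n^{3\varepsilon}$ points, and $\liminf P(\|\nu_n\|<r_0)>0$ by (P2). Hence there is a nonrandom grid point $R=R_n$ such that the ball about $R\eta+\nu_n$ lies in $\mathcal E_R$ with probability at least $cn^{-3\varepsilon}$.

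We realize the shift $R\eta$ by changing the distribution of the data. Let $q_R=(1+R\eta/\sqrt n)q$. Couple $x_i\sim q$ with $x_i'\sim q_R$, independently in $i$, so that $P(x_i\ne x_i')\le CR/\sqrt n$. Let $\nu_n'$ be formed from the $x_i'$. The vector $\nu_n'-\nu_n-R\eta$ is centered, and its second moment is at most $CR/\sqrt n$. By Chebyshev's inequality, its norm exceeds $n^{-2\varepsilon}$ with probability $o(n^{-3\varepsilon})$. Thus $P(\nu_n'\in\mathcal E_R)\ge n^{-4\varepsilon}$ for large $n$.

For any $\beta>1$, Hölder's inequality gives
$$
\begin{aligned}
P(\nu_n\in\mathcal E_R)&\ge P(\nu_n'\in\mathcal E_R)^{\beta/(\beta-1)}\Big\{\int(1+R\eta/\sqrt n)^\beta q\,dx\Big\}^{-n/(\beta-1)}\\
&\ge n^{-4\varepsilon\beta/(\beta-1)-\beta(1+\delta)\|\eta\|_2^2/2-o(1)}.
\end{aligned}
$$
Removing the exceptional event of (P4) does not affect this bound. On the remaining event, (6) and Lemma 7(c) give
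$$\|\hat f\|_1\ge n^{-\Delta_f(R\eta/\sqrt L)-\varepsilon-o(1)}\ge n^{-\Delta_f(\eta)-C\delta-\varepsilon-o(1)}.$$
Letting $\varepsilon\to0$, and then $\beta\to1$ and $\delta\to0$, proves (7). The bounds for $\|\cdot\|_1$ and $\|\cdot\|_\infty$ together cover every $r$. ∎

### 4.4 Proof of Theorems 4 and 5

Directions with finite $\lambda_f(v)$ have unit norm, so $\Phi_f(\eta)\ge\lambda_f-\|\eta\|_2^2/2$. Since also $\Phi_1\le\lambda_X$, the infimum in (1) for $s=1$ is attained at $\eta=0$:
$$\theta_f(1)=\lambda_f-\lambda_X.\tag{8}$$

Write $q_y=q(y|x)$. Since $\sum_y\hat h(x,y)=0$,
$$\widehat D(n)=\int q(x)\sum_{y:q_y>0}\Big\{\hat h-q_y\ln\Big(1+\frac{\hat h}{q_y}\Big)\Big\}dx+\|\hat h^0\|_1.\tag{9}$$
Each expression in braces is nonnegative. Let $p_{\min}$ be the infimum of $q_y+\hat h(x,y)$ over the pairs with $q_y>0$. Pinsker's inequality, (9) and (A3) give
$$\max\{c\|\hat h\|_2^2,\ \|\hat h^0\|_1\}\le\widehat D(n)\le C(1+|\ln p_{\min}|)\|\hat h\|_\infty^2+\|\hat h^0\|_1.\tag{10}$$

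We next bound $p_{\min}$. The point $w^*$ lies in the image of one of the charts, so the ball of radius $1/n$ about it has prior mass at least $n^{-C}$. On this ball, the likelihood ratio of any $n$ points is bounded below by a positive constant, and so is $p(y|x,w)$ when $q_y>0$. For both types, the normalizing integral of the posterior is always at most $C^n$. On $E_B$, it is at most $n^{C_B}$. Thus $|\ln p_{\min}|\le Cn$ always, and $|\ln p_{\min}|\le C_BL$ on $E_B$. It follows that
$$D(n)\le C_BL\,E\|\hat h\|_\infty^2+E\|\hat h^0\|_1+O(n^{1-cB^2}).$$
Since $B$ is arbitrary, Theorem 4 follows from this inequality, the lower bound in (10), Theorem 3(ii) and (8).

Taking $\eta=0$ in (1) gives $\theta_h(2)\le2(\lambda_h-\lambda_X)$. Because $\hat h$ is bounded, Theorem 3(ii) gives $\theta_h(2)\ge\theta_h(1)=\lambda_h-\lambda_X$. Hence $\theta_0/2\le\theta\le\theta_0$.

If $0<\theta_0<\infty$, then $\lambda_X<\lambda_h<\infty$, and $\|\hat h\|_\infty\to0$ in probability. Equation (9) becomes
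$$\widehat D(n)=\{1+o_p(1)\}\int q(x)\sum_{y:q_y>0}\frac{\hat h^2}{2q_y}\,dx+\|\hat h^0\|_1.$$
The integral is comparable to $\|\hat h\|_2^2$, because $\hat h\ge0$ where $q_y=0$ and $\sum_y\hat h=0$. By Theorem 3(i), the two terms, each normalized by its own rate, converge jointly to almost surely positive limits. If $\lambda_{h^0}=\infty$, the second term is negligible instead. Normalizing by the slower rate proves Theorem 5. ∎

### 4.5 Proof of Theorem 6

Conditions (A1)–(A3) hold, and $h^0=0$.

**The true parameter set.** First ignore the constraint on $m_2$, and put $\delta_i=m_i'-m_i$. The covariances of the items are $a(1-a)\delta_i\delta_j$, and their joint third central moment is $a(1-a)(2a-1)\delta_1\delta_2\delta_3$.

Near $q$, the covariances determine $\sqrt{a(1-a)}\,\delta$ up to a common sign. The third moment then determines $a$, and the means determine $m$. The two signs correspond to exchanging the classes. Therefore $\vartheta=(a,m,m')$, labeled so that $m$ is near zero, is an analytic coordinate system on the seven-dimensional probability simplex near $q$. Let $\vartheta^*$ be the coordinate of $q$.

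It follows that $W_X$ has two components.

- The first is the correctly labeled segment, on which $c$ is free. Near it, the prior induces a density in $\vartheta$ proportional to $\mathbf 1_{\mathcal C}(\vartheta-\vartheta^*)/|m_3-m_1|$, where $\mathcal C$ is the cone $\{(m_2-m_1)(m_2-m_3)\le0\}$. Here $h$ is analytic in $\vartheta$ and vanishes at $\vartheta^*$.
- The second is an interior point with exchanged labels and $c=(b_2-b_1)/(b_3-b_1)$. Near it, the induced density is smooth and positive. At this point $h=1-2q(y|x)\not\equiv0$.

**The directional coefficients.** Identify tangent vectors at $\vartheta^*$ with their scores, which form the centered subspace of $L^2(q)$. Use polar coordinates $\vartheta-\vartheta^*=ue$ with $\|e\|_2=1$. Then $t/u=1+O(u)$ and $v_w=e+O(u)$ are smooth in $(u,e)$.

The first component contributes $u^5du$ times an integrable angular density with support $\mathcal C$. Multiplication by $h$ adds at least one power of $u$. The second component contributes $u^6du$ in all directions, with or without $h$. Hence, for centered unit vectors $v$,
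$$\lambda_1(v)=\begin{cases}3,&v\in\mathcal C,\\7/2,&v\notin\mathcal C,\end{cases}\qquad\lambda_h(v)\ge\frac72,\ \text{ with equality for }v\notin\mathcal C.$$
This gives $\lambda_X=3$, $m_X=1$ and $\theta_0=1$.

The complete-data divergence vanishes only on the first component, and near it the divergence is comparable to $u^2$. Thus $\lambda_{XY}=3$ and $m_{XY}=1$. Both normalized average free energies are $3\ln n+O(1)$ (Watanabe, 2009, Corollary 6.1). Their difference is $nD_{\rm I}(n)$, which is therefore bounded.

**The variational problem.** For centered $\eta$, let $\mathrm d(\eta)$ be its distance from $\mathcal C$. The maximum of $\eta(v)_+^2$ over unit vectors in $\mathcal C$ is $\|\eta\|_2^2-\mathrm d(\eta)^2$. Therefore
$$\Phi_1(\eta)=\min\Big\{3+\frac{\mathrm d(\eta)^2}2,\ \frac72\Big\}-\frac{\|\eta\|_2^2}2,\qquad\Phi_h(\eta)\ge\frac72-\frac{\|\eta\|_2^2}2.$$
The last inequality is an equality if $\eta=0$ or $\eta\notin\mathcal C$. Vectors in $\mathcal C$ cannot improve on $\eta=0$, so
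$$\theta=\inf_\eta\Big\{\frac12\|\eta\|_2^2+\big(1-\mathrm d(\eta)^2\big)_+\Big\}.$$

Let $n_1$ and $n_2$ be the unit vectors in the directions of the gradients of $m_2-m_1$ and $m_2-m_3$, and let $\varrho$ be their inner product. Outside $\mathcal C$, the numbers $\eta(n_1)$ and $\eta(n_2)$ have the same sign, and $\mathrm d(\eta)$ is the smaller of their absolute values. The maximum of $\mathrm d(\eta)^2/\|\eta\|_2^2$ is thus $(1+\varrho)/2$, attained along $n_1+n_2$. Consequently,
$$\theta=\inf_{u\ge0}\Big\{\frac u2+\Big(1-\frac{1+\varrho}2u\Big)_+\Big\}=\frac1{1+\varrho_+}.$$

To compute $\varrho$, differentiate the identity
$$E_\vartheta[(x_i-m_i)(x_j-m_j')(x_k-m_k')]=0$$
at $\vartheta^*$. This shows that the differential of $m_i$ is represented in $L^2(q)$ by $2G_i/(b_1b_2b_3)$, where $G_i=b_ix_i(x_j-b_j)(x_k-b_k)$. Conditioning on the class gives $2E[G_iG_j]=V_{ij}$, including the case $i=j$. Hence $\varrho=\varrho(b)$.

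Finally, $\varrho(b)$ is continuous on the connected set $0<b_1<b_2<b_3<1$. As $b\to(1,1,1)$, we have $V_{ii}\to4$ and $V_{ij}\to2$, so $\varrho\to1/2$. For $b=\varepsilon(1,2,3)$, we have $V_{ij}=2b_ib_j+O(\varepsilon^4)$, so $\varrho\to-1$ as $\varepsilon\to0$. The intermediate value theorem completes the proof. ∎

## 5 Discussion

### 5.1 Typical and Average Errors

Formula (1) balances two quantities. Datasets with $\nu_n\approx\sqrt{\ln n}\,\eta$ occur with probability about $n^{-\|\eta\|_2^2/2}$, and on such datasets the squared bias of the label probability can reach $n^{-2\Delta_h(\eta)}$. The typical error corresponds to $\eta=0$.

Rare datasets can change the exponent only if the dominant singularity misses some directions. Indeed, suppose that $\lambda_1(v)=\lambda_X$ whenever $\lambda_h(v)<\infty$. Evaluating $\Phi_1$ at a direction that minimizes $\Phi_h$ gives $\Delta_h\ge\lambda_h-\lambda_X$, and hence $\theta=\theta_0$. This covers the regular case. In the model (2), by contrast, the correct labeling reaches only the cone $\mathcal C$. A sufficiently large fluctuation away from that cone makes the posterior exchange the labels.

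### 5.2 Comparison with Multivariable Estimation

In the regular case, the joint estimation improves on the single-variable estimation by a constant factor. Theorem 6 shows that in the singular case the factor can be a power of $n$, even when $\lambda_{XY}=\lambda_X$ and no label is redundant. The exponent there depends on an angle in the Fisher metric, which the learning coefficients do not record.

Prediction of an observable variable does not show this effect, since all points of $W_X$ give the same distribution of $x$.

### 5.3 Scope of the Results

Theorem 4 determines the exponent of the average error, but not its subpolynomial factor. Theorem 5 gives the exact normalization for the typical error. Condition (A1) excludes Gaussian mixtures on all of $\mathbb R^M$, whose divergence $H_X$ is not analytic. Labels are compared as given, so a prior that is invariant under relabeling produces a uniform estimate. Constraints that remove this symmetry can be included through (A2).

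## 6 Conclusion

We derived the exponent of the Bayes errors of Types II and III for analytic hierarchical models with arbitrary singularities. The two types have the same exponent. The typical error is governed by poles of zeta functions, whereas the average error also depends on the directions that carry these poles. As a result, its exponent can vary continuously with the true distribution.

## Appendix

### Proof of Lemma 7

**(a)** For small $\epsilon>0$, Mellin inversion gives
$$e^{-\tau^2/2+\beta\tau}=\frac1{2\pi i}\int_{\mathrm{Re}\,z=-\epsilon}\tau^{2z}S_{-z}(\beta)\,dz.$$
The transform decreases rapidly on this line, locally uniformly in $\beta$, and $t^{-2\epsilon}\chi\varphi$ is integrable. By Fubini's theorem,
$$N_f(\nu)=\frac1{2\pi i}\int_{\mathrm{Re}\,z=-\epsilon}n^z\,\zeta_f(z;S_{-z}\circ\nu)\,dz.$$
On the strip $-\kappa_1\le\mathrm{Re}\,z\le-\epsilon$, every $\beta$-derivative of $S_{-z}(\beta)$ is bounded by $C(1+|\beta|)^Ce^{\beta^2/2}$. By (4) with $J$ large, away from the poles,
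$$\|\zeta_f(z;S_{-z}\circ\nu)\|_\infty\le C(1+|z|)^{-2}e^{C_0\|\nu\|^2}.$$
The constant $C_0$ depends only on the bound $\max_A|\nu|\le C\|\nu\|$. Move the contour to $\mathrm{Re}\,z=-\kappa_1$. The residue at $-\kappa$ is
$$n^{-\kappa}\sum_j\frac{T_{\kappa,j}\big((L-\partial_\kappa)^{j-1}S_\kappa\circ\nu\big)}{(j-1)!}=n^{-\kappa}P_\kappa(\nu),$$
which proves (a).

**(b)** For real $\beta$ and bounded $\beta'$, we claim that
$$|S(R\beta+\beta')|\le C\exp\{\beta_+^2\,\mathrm{Re}(R^2)/2+C|R\beta|\}.\tag{11}$$
If $\beta\le0$ or $|R\beta|\le1$, the defining integral is bounded. Otherwise, move its path to the segment $[0,R\beta]$ followed by the ray $R\beta+[0,\infty)$. On the segment, $\mathrm{Re}(-\tau^2/2+R\beta\tau)\le\beta^2\mathrm{Re}(R^2)/2$. At $\tau=R\beta+u$, the same real part equals $\beta^2\mathrm{Re}(R^2)/2-u^2/2$. This proves (11).

Put $\sigma=\sigma_{\kappa,j}(\nu)_+$. Let $F$ be smooth, equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Multiplying the test function by $F(|R|(\nu(v)-\sigma))$ does not change its value under $T_{\kappa,j}$. The product vanishes unless $\nu(v)\le\sigma+1/|R|$. Bounding its derivatives in the charts by (11) proves (b).

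**(c)** The bound on $N_f$ follows from (a) with $\kappa_1$ large, from (b) with $R=1$ and $\mu=0$, and from (5). Differentiation in a unit direction $\mu$ replaces each test function $S\circ\nu$ by $\mu\cdot(S'\circ\nu)$. The same estimates apply, which bounds the gradient.

It remains to bound $N_1$ from below. Take $f=1$ and fix $\varepsilon\in(0,1)$. Only finitely many $\kappa$ can attain the minimum in $\Phi_1(\nu/\sqrt L)$. For each of them, cover $\bigcup_j\Sigma_{\kappa,j}$ by finitely many neighborhoods $U$ centered in that set. By equicontinuity, we can choose them so that every $\nu$ with $\|\nu\|\le B\sqrt L$ varies by at most $\varepsilon\sqrt L$ on $U\cap A$.

For each $U$, take a test function $0\le\psi\le1$ that is supported in $U$ and equals one near its center. The integral $\zeta_1(z;\psi)$ diverges for real $z<-\kappa$. Otherwise, by domination, no test function supported near the center would give a pole at $-\kappa$. By Landau's theorem, the largest pole $-\kappa'$ of $\zeta_1(z;\psi)$ therefore satisfies $\kappa'\le\kappa$. The contour shift of (a), with the Mellin transform of an indicator function, gives
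$$\int_{t(w)\le u}\psi(v_w)\chi\varphi\,dw\sim c\,u^{2\kappa'}|\ln u|^{j-1}\qquad(u\downarrow0)$$
for some $j\ge1$. Hence, for $1\le\tau\le C\sqrt L$, the shell $\tau\le\sqrt n\,t(w)\le(1+\varepsilon)\tau$ has $\psi\chi\varphi$-mass at least $cn^{-\kappa}$.

Let $(\kappa,v)$ attain $\Phi_1(\nu/\sqrt L)$. Choose $U\ni v$ and $\tau=\max\{1,\nu(v)\}$. On the part of the shell with $v_w\in U$, the exponent in the integrand of $N_1$ is at least $\nu(v)_+^2/2-C\varepsilon L-C\sqrt L$. Since $\varepsilon$ is arbitrary, the lower bound follows. ∎

### Proof of Lemma 8

**Step 1: the set $\mathcal G$.** For continuous $\eta$, the map $F\mapsto T_{\kappa,j}(F\circ\eta)$ is a compactly supported $\mathcal F$-valued distribution on $\mathbb R$. Its support lies in $(-\infty,\sigma_{\kappa,j}(\eta)]$. Let $\mathcal G$ be the set of $\eta$ for which this support contains $\sigma_{\kappa,j}(\eta)$, for every nonzero $T_{\kappa,j}$. The stated invariances are clear, since all $v\in A$ are centered.

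By Baire's theorem, it suffices to show that, for fixed $\kappa$, $j$ and $\epsilon>0$, the set of $\eta$ for which the support meets $(\sigma_{\kappa,j}(\eta)-\epsilon,\infty)$ is open and dense. It is open by continuity.

Suppose that it misses a neighborhood of $\eta_0$, and put $\sigma_0=\sigma_{\kappa,j}(\eta_0)-\epsilon/2$. Then $T_{\kappa,j}(F\circ\eta)=0$ for all $\eta$ near $\eta_0$ and all smooth $F$ that vanish on $(-\infty,\sigma_0]$. Differentiating $k$ times in a direction $\eta'$ gives
$$T_{\kappa,j}\big(\eta'(v)^kF^{(k)}(\eta_0(v))\big)=0.$$
Every such $F$ is the $k$th derivative of another such function. Polarization and polynomial approximation now give $T_{\kappa,j}(\psi\cdot F\circ\eta_0)=0$ for every test function $\psi$. Thus $\sigma_{\kappa,j}(\eta_0)\le\sigma_0$, a contradiction.

**Step 2: the support determines the growth.** Let $U$ be a compactly supported scalar distribution with $\max\operatorname{supp}U=\sigma>0$. We claim that
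$$\limsup_{x\to\infty}\frac1x\ln\big|U\big(\beta\mapsto S_\kappa(\sqrt x\,\beta)\big)\big|=\frac{\sigma^2}2.\tag{12}$$
We use two classical facts about nonzero compactly supported distributions on $\mathbb R$. By the Titchmarsh–Lions theorem, the maxima of their supports add under convolution (Hörmander, 1990, Theorem 4.3.3). By the Paley–Wiener–Schwartz theorem (ibid., Theorem 7.3.1) and the Phragmén–Lindelöf principle, such a distribution $V$ satisfies
$$\limsup_{x\to\infty}x^{-1}\ln|V(u\mapsto e^{xu})|=\max\operatorname{supp}V.$$

A part of $U$ supported in $(-\infty,\sigma/2]$ contributes $O(e^{\sigma^2x/8+C\sqrt x})$, by (11). We may therefore assume that $U$ is supported in $[\sigma/3,\sigma]$. For $\beta>0$,
$$S_\kappa(\sqrt x\,\beta)=2x^\kappa\beta^{2\kappa}\int_0^\infty s^{2\kappa-1}e^{x\beta^2(s-s^2/2)}ds.$$
After applying $U$, the range $s-s^2/2<1/4$ contributes $O(x^Ce^{\sigma^2x/4})$.

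The rest equals $x^\kappa V(u\mapsto e^{xu})$, where $V$ is the multiplicative convolution of two compactly supported distributions on $(0,\infty)$. One is the image of $2\beta^{2\kappa}U$ under $\beta\mapsto\beta^2$. The other is the image of $s^{2\kappa-1}ds$, restricted to the remaining range, under $s\mapsto s-s^2/2$. Their supports have maxima $\sigma^2$ and $1/2$. The first fact, in logarithmic coordinates, gives $\max\operatorname{supp}V=\sigma^2/2$. The second then gives (12).

**Step 3: propagation of smallness.** Let $G$ be a Banach-valued holomorphic function on $\mathrm{Re}\,z>0$, with norm at most $M\ge1$. If $\|G\|\le e^{-\varepsilon X}$ on $[X,(1+\delta)X]$, then
$$\|G(x)\|\le Me^{-c_\delta\varepsilon x}\qquad(0<x\le X),\tag{13}$$
where $c_\delta>0$ depends only on $\delta$.

To see this, let $\omega$ be the harmonic measure of the slit $[1,1+\delta]$ in the slit half-plane. Since $\ln\|G\|$ is subharmonic, $\ln\|G(x)\|\le\ln M-\varepsilon X\omega(x/X)$. Positivity of $\omega$ and Hopf's lemma at zero give $\omega(x)\ge c_\delta x$ on $(0,1]$, which proves (13).

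**Step 4: one coefficient is not small.** Fix $\eta\in\mathcal G$ and $\kappa$ with $\sigma=\sigma_\kappa(\eta)>0$. Put
$$G_l(z,\mu)=c_{\kappa,l}(\sqrt z\,\eta+\mu)\,e^{-\sigma^2z/2-C_1\sqrt z}.$$
For large $C_1$, Lemma 7(b) shows that these holomorphic functions are bounded on $\mathrm{Re}\,z>0$, uniformly in $\|\mu\|\le1$.

Let $l^*$ be the largest $l$ with $\sigma_{\kappa,l+1}(\eta)=\sigma$. By Lemma 7(b), every term of $G_l$ that involves $T_{\kappa,j}$ with $j>l^*+1$ is $O(e^{-\gamma x})$ on the positive axis, for some $\gamma>0$ and uniformly in $\mu$. In particular, this bound holds for $G_l$ itself when $l>l^*$.

The only other term of $c_{\kappa,l^*}$ is a positive multiple of $T_{\kappa,l^*+1}(S_\kappa\circ\,\cdot\,)$. Since $\eta\in\mathcal G$, the distribution $F\mapsto T_{\kappa,l^*+1}(F\circ\eta)$ has scalar components, given by continuous functionals on $L^1$, whose supports come arbitrarily close to $\sigma$. Applying (12) to them gives
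$$\limsup_{x\to\infty}x^{-1}\ln\|G_{l^*}(x,0)\|_1=0.\tag{14}$$

Consequently, there are no $\varepsilon'>0$, $X_i\to\infty$ and $\mu_i\to0$ such that
$$\|G_{l^*}(x,\mu_i)\|_1\le e^{-\varepsilon'X_i}\qquad\text{for all }x\in[X_i,2X_i].\tag{15}$$
Indeed, applying (13) and letting $i\to\infty$ at fixed $x$ would give $\|G_{l^*}(x,0)\|_1\le Ce^{-c\varepsilon'x}$ for all $x>0$, contrary to (14).

**Step 5: different powers of $L$ cannot cancel.** Suppose that the lemma fails. Then, along some sequences $L\to\infty$ and $\mu\to0$, the function $G=\sum_lL^lG_l(\cdot,\mu)$ has $L^1$ norm at most $e^{-\varepsilon L}$ on $[L,(1+\delta)L]$. It is bounded by $CL^d$ on the half-plane, so (13) gives
$$\|G(x)\|_1\le CL^de^{-c_\delta\varepsilon x}\qquad(0<x\le L).$$

We use this bound at the much smaller scale $X=A_0\ln L$, where $A_0$ is a large constant. On $[X,2X]$, both $G$ and the terms $L^lG_l$ with $l>l^*$ are $O(1/L)$. The terms with $l<l^*$ are $O(L^{l^*-1})$. Dividing by $L^{l^*}$, we obtain
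$$\|G_{l^*}(x,\mu)\|_1\le C/L=Ce^{-X/A_0}\qquad(X\le x\le2X).$$
For large $L$, this is (15) with $\varepsilon'=1/(2A_0)$, a contradiction. ∎

## References

Arnold, V. I., Gusein-Zade, S. M., and Varchenko, A. N. (1988). *Singularities of Differentiable Maps, Volume II*. Birkhäuser.

Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.* 23, 145–150.

Dacunha-Castelle, D., and Gassiat, E. (1997). Testing in locally conic models, and application to mixture models. *ESAIM Probab. Stat.* 1, 285–317.

de Acosta, A. (1992). Moderate deviations and associated Laplace approximations for sums of independent random vectors. *Trans. Amer. Math. Soc.* 329, 357–375.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37, 979–1012.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 109–326.

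Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

Kariya, N. (2027). Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.

Ledoux, M. (1992). Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi. *Ann. Inst. H. Poincaré Probab. Statist.* 28, 267–280.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Plummer, S. (2026). Thermodynamic response functions in singular Bayesian models. arXiv:2603.05480.

Rousseau, J., and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 689–710.

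Rubin, H., and Sethuraman, J. (1965). Bayes risk efficiency. *Sankhyā A* 27, 347–356.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Yamazaki, K. (2014a). Asymptotic accuracy of distribution-based estimation for latent variables. arXiv:1204.2069.

Yamazaki, K. (2014b). Asymptotic accuracy of Bayesian estimation for a single latent variable. arXiv:1408.5661.

Yamazaki, K. (2015). Bayesian estimation of multidimensional latent variables and its asymptotic accuracy. arXiv:1510.01003.

Yamazaki, K. (2016). Asymptotic accuracy of Bayes estimation for latent variables with redundancy. *Machine Learning* 102, 1–28. arXiv:1205.3234.
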